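# Undecidability of Matrix-Scaled Consensus over All Undirected Networks with Seven Agent Types

Claude

*Autonomous unpublished manuscript*

**Abstract**—Single-integrator agents with definite scaling matrices reach matrix-scaled consensus over every connected undirected graph. In this paper, we show that no algorithm can recognize all lists of invertible scaling matrices that have this property. First, we prove that it is undecidable whether the spectrum of the matrix-scaled Laplacian stays in a prescribed sector over all networks built from seven integer matrices of a fixed, large dimension. Second, for single integrators whose scaling matrices are within an arbitrarily small rotation of positive definite ones, convergence over every connected weighted graph cannot be distinguished from exponential divergence over some unweighted graph. Third, for one fixed model of identical linear agents, consensus over all connected weighted graphs is undecidable even with positive definite scaling matrices. Stability of all diffusively coupled networks of six given linear systems is undecidable as well. All networks considered are finite, linear and time-invariant.

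**Index Terms**—multi-agent systems, consensus, heterogeneous networks, undecidability

## I. Introduction

Much of the appeal of the consensus algorithm comes from how little it asks of the network. Agents may be added in any number and linked in any way, and they agree as long as the graph is connected [1]. A design can thus be certified once, before the network is known.

Scaled consensus retains this property while letting the agents agree up to individual scalar factors [2]. Matrix-scaled consensus (MSC), introduced in [3], replaces these factors by matrices. If each scaling matrix is positive or negative definite, not necessarily symmetric, then single integrators reach MSC over every connected undirected graph.

Trinh, Vu, Le-Phan and Nguyen [4] studied the associated matrix-scaled Laplacian and considered general linear agents. They identified the asymmetry of this Laplacian as the main obstacle. In particular, their coupling gain is computed from the whole network, and their adaptive alternative requires a commutation assumption.

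This leaves a basic question. Given the types of agents that may join a network, will every network built from them reach MSC? For identical agents without scaling, a modal decomposition answers it [5]. For heterogeneous agents there are sufficient conditions based on Nyquist-type certificates [6], matrix phases [7] and passivity [8]. One may hope to refine such conditions until they become necessary as well.

In this paper, we prove that no computable condition is both necessary and sufficient. First, we construct seven matrices for which the location of the spectrum of the matrix-scaled Laplacian, over all networks, encodes an undecidable problem (Theorem III.1). Second, we deduce that MSC of single integrators over all networks is undecidable for invertible scaling matrices arbitrarily close to definite ones (Theorem IV.1). Third, we obtain undecidability for the identical linear agents and positive definite scaling matrices considered in [4] (Theorem V.1). Finally, we treat the stability of heterogeneous agents under ordinary diffusive coupling (Theorem V.2). The dimensions are fixed but large, and we have not tried to minimize them.

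The closest earlier results concern switching. Boundedness under arbitrary switching is undecidable in discrete time [9], and uniform stability has recently been shown undecidable in continuous time [10]. On the other hand, consensus under switching among finitely many stochastic matrices is decidable [11]. Verification for all system sizes is also known to be undecidable for concurrent programs [12].

In our problem nothing switches. The main difficulty is that convergence must be proved for every graph and all positive weights, including networks unrelated to the intended encoding. We use two standard ideas: the squaring of a weighted automaton [13], and the expansion of a resolvent over walks, as in the theory of random evolutions [14]. The principal new step is a construction that converts the sign of an exponentially small resolvent entry into the sign of a damping rate.

The paper proceeds as follows. Section II contains definitions and the undecidable problem from which we start. Section III studies the spectrum of the matrix-scaled Laplacian. Single integrators and linear agents are treated in Sections IV and V, and Section VI concludes. Two longer proofs are placed in the appendices.

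## II. Preliminaries

### A. Notations

We write $\imath=\sqrt{-1}$, $e_i$ for the standard unit vectors, and $\mathbf 1$ for the vector of ones. The operator vec stacks vectors, and blkdiag forms a block diagonal matrix. As in [4], a real matrix $S$ is *positive definite* if $\xi^\top S\xi>0$ for all real $\xi\ne0$. Symmetry is not required. Norms of matrices are operator norms, except for the Frobenius norm $\|\cdot\|_F$. Inner products are conjugate linear in the first argument.

### B. Graph theory

All graphs are finite, connected and undirected. They have vertices $1,\dots,n$, with $n\ge2$, and positive edge weights $w_{ij}=w_{ji}$. We put $w_{ij}=0$ for nonadjacent vertices. The Laplacian is given by $(Lu)_i=\sum_jw_{ij}(u_i-u_j)$.

In Section III the vertices also carry masses $\mu_i>0$. We then use

$$\mathcal L=\operatorname{diag}(\mu_1,\dots,\mu_n)^{-1}L,\qquad \langle u,v\rangle=\sum_i\mu_iu_i^*v_i ,$$

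and norms and adjoints refer to this inner product. The operator $\mathcal L$ is self-adjoint and positive semidefinite, and its kernel consists of the constants. For $t>0$, the matrix $t(tI+\mathcal L)^{-1}$ has positive entries and unit row sums.

Every vertex $i$ has a type $\tau(i)$. For matrices $N_\tau$ indexed by types, the bold letter $\mathbf N$ means $\operatorname{blkdiag}(N_{\tau(1)},\dots,N_{\tau(n)})$. We omit Kronecker factors $I$ when they are clear. Thus $\mathcal L$ acts on each coordinate of a stacked vector, and a local matrix without a type index acts in the same way at every vertex.

### C. The multi-agent system and the objective

A *library* is a finite list of invertible matrices $S_\tau\in\mathbb R^{d\times d}$. A *network* over the library is a graph with an assignment of types. Types may be repeated or absent. Writing $S_i$ for $S_{\tau(i)}$, the MSC algorithm is

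$$\dot x_i=-\sum_jw_{ij}(S_ix_i-S_jx_j),\qquad\text{or}\qquad \dot x=-\Omega x,\quad \Omega=(L\otimes I_d)\mathbf S. \tag{1}$$

The matrix $\Omega$ is the *matrix-scaled Laplacian*. The algorithm of [3], [4] has an extra factor $-1$ at negative definite agents. It takes the form (1) after replacing $(S_i,x_i)$ by $(-S_i,-x_i)$ at those agents.

The MSC space is $\mathcal C_S=\{x: S_ix_i=S_jx_j\ \forall i,j\}=\ker\Omega$. A network *reaches MSC* if $S_ix_i-S_jx_j\to0$ for all $i,j$ and all initial states. It *diverges* if $\max_{i,j}\|S_ix_i-S_jx_j\|$ grows exponentially for some initial state.

A library is *universal* if all its networks reach MSC. Libraries of positive definite matrices are universal [3]. A single matrix $S$ is universal exactly when its eigenvalues have positive real parts, because then $\Omega=L\otimes S$. Our objective is to determine whether universality can be decided in general.

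### D. An undecidable sign problem

**Lemma II.1** ([15]). No algorithm decides, for two integer $9\times9$ matrices $U_1,U_2$, whether some finite product of them has $(1,1)$ entry zero.

We call the pair $(U_1,U_2)$ an *instance*. It is *negative* if such a product exists, and *positive* otherwise. The next lemma explains these names.

**Lemma II.2.** Let $m=246$. From an instance one can compute $\Phi_1,\Phi_2,\Phi_3\in\mathbb Q^{m\times m}$ and $a,b\in\mathbb Q^m$, with $\|a\|,\|b\|\le1$, such that the following hold.

1. $\Phi_k^2=\Phi_k$ and $\|\Phi_k\|\le3/2$. All products of these matrices have norm at most $\sqrt3$.
2. The function on words
$$F(k_1\cdots k_h)=b^\top\Phi_{k_h}\cdots\Phi_{k_1}a$$
satisfies $|F|\le1$. For a positive instance, $F>0$ on all words, including the empty word. For a negative instance, $F<0$ on some word.

*Proof.* Put $\delta=(2+2\|U_1\|_F^2+2\|U_2\|_F^2)^{-1}$. Let $B_0=I_{82}$ and $B_k=\delta\operatorname{blkdiag}(U_k\otimes U_k,1)$ for $k=1,2$, so that $\|B_1\|,\|B_2\|\le1/2$. On $\mathbb R^3\otimes\mathbb R^{82}$ define

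$$\Phi_k(e_j\otimes\xi)=e_k\otimes B_{(k-j)\bmod 3}\,\xi .$$

These matrices are idempotent, and $\|\Phi_k\|^2\le1+\frac14+\frac14$. Any product of them is a contraction on each of the three subspaces $e_j\otimes\mathbb R^{82}$. This proves the first claim.

Take $a=\frac12e_1\otimes\operatorname{vec}(e_1\otimes e_1,1)$ and $b=\frac14\mathbf 1\otimes\operatorname{vec}(2e_1\otimes e_1,-1)$. The same contraction property gives $|F|\le1$. The values of $F$ are exactly the numbers $\frac18\delta^l(2U_{11}^2-1)$, where $U$ is a product of $l\ge0$ factors from the instance. Such a number is negative if $U_{11}=0$ and positive otherwise. ∎

## III. Spectrum of the Matrix-Scaled Laplacian over All Networks

### A. A network resolvent that reads words

We use seven types, $0,1,2,3,\mathsf s,\mathsf t$ and $\ast$. The type $\ast$ is called *even* and the other six are called *odd*. In a general network any two types may be adjacent.

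Put $\Phi_\tau=I$ for $\tau\notin\{1,2,3\}$, so that $F$ ignores these types. Let $a_{\mathsf s}=a$ and $b_{\mathsf t}=b$, and let all other $a_\tau,b_\tau$ be zero. Define

$$N_\tau=2I-\Phi_\tau,\qquad X=(\mathcal L+\mathbf N)^{-1},\qquad G=\mathbf b^\top X\mathbf a\in\mathbb R^{n\times n}.$$

The symmetric part of $N_\tau$ is at least $\frac12I$. Hence $X$ exists and $\|X\|\le2$.

**Lemma III.1.** Suppose that the instance is positive. On every network, with any masses, $G_{ij}>0$ if $(\tau(i),\tau(j))=(\mathsf t,\mathsf s)$, and $G_{ij}=0$ otherwise. Moreover, for all $u\in\mathbb C^n$,

$$\operatorname{Re}\langle u,Gu\rangle-|\operatorname{Im}\langle u,Gu\rangle|\ \ge\ -\tfrac12\langle u,\mathcal Lu\rangle. \tag{2}$$

*Proof.* Let $R=(2I+\mathcal L)^{-1}$ and $K=\sum_{l\ge0}R^{l+1}=(I+\mathcal L)^{-1}$. Since $\|R\mathbf\Phi\|\le3/4$, we have $X=\sum_{l\ge0}(R\mathbf\Phi)^lR$. For $\tau(i)=\mathsf t$ and $\tau(j)=\mathsf s$, this gives

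$$G_{ij}=\sum_{l\ge0}\ \sum_{i_1,\dots,i_l}R_{ii_l}\cdots R_{i_1j}\,F\big(\tau(i_1)\cdots\tau(i_l)\big)\in(0,K_{ij}].$$

All other entries vanish by the definition of $\mathbf a$ and $\mathbf b$. In particular, $G_{ij}$ and $G_{ji}$ are never both nonzero. As $\mu_iK_{ij}=\mu_jK_{ji}$,

$$\sum_{i,j}\mu_iG_{ij}|u_i-u_j|^2\le\tfrac12\sum_{i,j}\mu_iK_{ij}|u_i-u_j|^2=\langle u,(I-K)u\rangle\le\langle u,\mathcal Lu\rangle .$$

Writing $u_i=f-g$ and $u_j=f+g$, we also have

$$\operatorname{Re}(\bar u_iu_j)-|\operatorname{Im}(\bar u_iu_j)|\ge|f|^2-|g|^2-2|f||g|\ge-2|g|^2=-\tfrac12|u_i-u_j|^2 .$$

Multiplying by $\mu_iG_{ij}$ and summing proves (2). ∎

For a word $k_1\cdots k_h$ and $\ell\ge1$, let $\mathcal P_\ell$ be the path on $n=2(2h+1)\ell+3$ vertices, with unit weights and masses. Its even-numbered vertices have type $\ast$. Its odd-numbered vertices have, in order, the types

$$\mathsf s,\ 0^\ell,\ k_1^\ell,\ 0^\ell,\ k_2^\ell,\ \dots,\ k_h^\ell,\ 0^\ell,\ \mathsf t ,$$

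where an exponent denotes repetition. On this path $G=\gamma\, e_ne_1^\top$ for a real number $\gamma$.

**Lemma III.2.** If $F(k_1\cdots k_h)<0$, then $-2^{1-n}\le\gamma<0$ for all sufficiently large $\ell$.

*Proof.* See Appendix A. ∎

### B. Construction of the seven matrices

We first express $\langle u,(\mathcal L+G)u\rangle$ by local quantities, up to a quadratic error. For $y_i=\operatorname{vec}(u_i,v_i,p_i)\in\mathbb C\times\mathbb C^m\times\mathbb C^m$, put

$$M_\tau=\begin{bmatrix}0&b_\tau^\top&0\\-a_\tau&N_\tau&0\\-b_\tau&0&N_\tau^\top\end{bmatrix},\qquad H=\begin{bmatrix}1&0&0\\0&0&0\\0&-I&0\end{bmatrix},\qquad r=(\mathcal L+\mathbf M)y .$$

Then $\|M_\tau\|\le4$ and $\|H\|=1$. Let $r_u,r_v,r_p$ be the three parts of the residual $r$. We have

$$r_u=\mathcal Lu+\mathbf b^\top v,\qquad v=X(\mathbf au+r_v),\qquad p=X^*(\mathbf bu+r_p). \tag{3}$$

Substituting (3) into $\langle y,Hr\rangle=\langle u,r_u\rangle-\langle p,r_v\rangle$ gives

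$$\langle y,Hr\rangle=\langle u,(\mathcal L+G)u\rangle-\langle r_p,Xr_v\rangle,\qquad |\langle r_p,Xr_v\rangle|\le\|r\|^2. \tag{4}$$

Next, we replace $M_\tau$ by a symmetric positive definite matrix of twice the size. Let $\nu_{\mathsf s}=\nu_{\mathsf t}=1$ and $\nu_\tau=2$ otherwise. These are the vertex degrees in $\mathcal P_\ell$. Put $V_\tau=\nu_\tau I+M_\tau$ and $\Pi=[\,I\ \ I\,]$. For odd types define

$$T_\tau=\begin{bmatrix}\nu_\tau I&-V_\tau^\top\\-V_\tau&80I\end{bmatrix},\qquad Q_\tau=\begin{bmatrix}0&0\\0&I\end{bmatrix}.$$

For the even type, interchange the two block rows and the two block columns in both matrices. Since $\|V_\tau\|\le6$,

$$\tfrac12I\preceq T_\tau\preceq86I,\qquad (\Pi T_\tau+M_\tau\Pi)(I-Q_\tau)=0. \tag{5}$$

The intention is that odd vertices store $y_i$ in the first half of their state and even vertices store it in the second half. The projection $Q_\tau$ measures the departure from this pattern.

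Fix a rational $\beta\in(0,1/8]$ and put $\alpha=\arcsin(4\beta)$. For $0\le\eta\le\eta_0:=10^{-5}\beta$, define

$$J=I+\imath\eta\,\Pi^\top H\Pi,\qquad W_\tau=T_\tau-\imath\beta Q_\tau-\imath\eta\,\Pi^\top HM_\tau\Pi,\qquad C_\tau=J^{-1}W_\tau .$$

The final construction uses $\eta=\eta_0$. Smaller values serve in a continuity argument.

We have $\|C_\tau-T_\tau\|\le(\beta+180\eta)/(1-2\eta)\le2\beta$. Together with (5), this gives

$$\xi^*C_\tau\xi\neq0\quad\text{and}\quad|\arg(\xi^*C_\tau\xi)|\le\alpha\le\pi/6\qquad(\xi\ne0). \tag{6}$$

The eigenvalues of $\mathbf C^{-1}\mathcal L$ are the points at which $Z(\lambda)=J\mathcal L-\lambda\mathbf W$ is singular. Write $Z=Z(1)$. With $y=\Pi z$, and with $u$ and $r$ defined from $y$ as above,

$$Zz=(\mathcal L-\mathbf T)z+\imath\beta\mathbf Qz+\imath\eta\,\Pi^\top Hr. \tag{7}$$

**Lemma III.3.** For every instance, every network with any masses, and every vector $z$,

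$$\|r\|\le130\big(\|Zz\|+\|\mathbf Qz\|\big), \tag{8}$$

$$\operatorname{Im}\langle z,Zz\rangle+\|Zz\|^2\ \ge\ \tfrac\beta2\|\mathbf Qz\|^2+\eta\operatorname{Re}\langle u,(\mathcal L+G)u\rangle. \tag{9}$$

*Proof.* Apply $\Pi$ to (7). Using $\Pi\Pi^\top=2I$ and (5), we obtain

$$(I+2\imath\eta H)r=\Pi Zz+(\Pi\mathbf T+\mathbf M\Pi-\imath\beta\Pi)\mathbf Qz .$$

The matrix multiplying $\mathbf Qz$ has norm at most $\sqrt2\,(86+4+\frac18)<128$. This proves (8).

Since $\mathcal L-\mathbf T$ is self-adjoint, (7) also gives

$$\operatorname{Im}\langle z,Zz\rangle=\beta\|\mathbf Qz\|^2+\eta\operatorname{Re}\langle y,Hr\rangle .$$

Now use (4), and note that (8) implies $\eta\|r\|^2\le\frac\beta2(\|Zz\|^2+\|\mathbf Qz\|^2)$. ∎

### C. Algebraic properties of the matrix-scaled Laplacian

Two facts hold for every instance. First, zero is a semisimple eigenvalue of $\mathbf C^{-1}\mathcal L$, with the constants as eigenspace. Indeed, $\mathbf C^{-1}\mathcal Lz=\mathbf 1\otimes\xi$ implies $\sum_i\mu_iC_{\tau(i)}\xi=0$, so $\xi=0$ by (6). Second, a nonzero eigenvalue with eigenvector $z$ satisfies

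$$\lambda=\frac{\langle z,\mathcal Lz\rangle}{\langle z,\mathbf Cz\rangle},\qquad\text{hence}\qquad|\arg\lambda|\le\alpha. \tag{10}$$

The instance determines on which side of the real axis such eigenvalues can lie.

**Lemma III.4.** Suppose that the instance is positive. Give odd vertices mass $1$ and even vertices an irrational mass $\rho>0$. Then, on every network, all nonzero eigenvalues of $\mathbf C^{-1}\mathcal L$ have positive imaginary part.

*Proof.* We first exclude nonzero real eigenvalues for every $\eta\in[0,\eta_0]$. Such an eigenvalue is positive by (10). After rescaling the edge weights we may assume that it equals $1$, so that $Zz=0$ for some $z\ne0$.

By (2),
$$\operatorname{Re}\langle u,(\mathcal L+G)u\rangle\ge\tfrac12\langle u,\mathcal Lu\rangle\ge0 .$$
Thus (9) gives $\mathbf Qz=0$, and (8) gives $r=0$. By (3), $(\mathcal L+G)u=0$, so the last display shows that $u$ is constant. This constant is nonzero. Otherwise (3) would give $y=0$, and $\Pi z=\mathbf Qz=0$ would give $z=0$.

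Equation (7) now reads $\mathcal Lz=\mathbf Tz$. Here $z_i=\operatorname{vec}(y_i,0)$ at odd vertices and $z_i=\operatorname{vec}(0,y_i)$ at even vertices. At each vertex, take the $u$ coordinate of the half in which $y_i$ is stored. We obtain

$$\sum_{j\text{ of even type}}w_{ij}=\nu_{\tau(i)}\quad(i\text{ of odd type}),\qquad \sum_{j\text{ of odd type}}w_{ij}=2\rho\quad(i\text{ of even type}).$$

Compute the total weight between the two classes in both ways. If there are $n_\ast$ even vertices, the result is

$$\sum_{i\text{ of odd type}}\nu_{\tau(i)}=2\rho\,n_\ast .$$

The left side is an integer and $\rho$ is irrational, so both sides vanish. The graph would then be empty, a contradiction.

For $\eta=0$ we have $C_\tau=T_\tau-\imath\beta Q_\tau$, and (10) gives $\operatorname{Im}\lambda\ge0$. By the first part, the inequality is strict. As $\eta$ increases to $\eta_0$, the algebraic multiplicity of zero stays constant. The other eigenvalues therefore move continuously without meeting the real axis. ∎

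**Lemma III.5.** Suppose that $F(k_1\cdots k_h)<0$ and $\eta=\eta_0$. On the path $\mathcal P_\ell$, for all sufficiently large $\ell$, the matrix $\mathbf C^{-1}L$ has an eigenvalue with negative imaginary part.

*Proof.* See Appendix B. ∎

We can now remove the masses and return to real scaling matrices.

**Theorem III.1.** Let $d=3944$, and fix $\vartheta\in(0,\pi/2]$ with $\cot\vartheta$ rational. From an instance one can compute a library of seven integer $d\times d$ matrices, positive definite if $\vartheta<\pi/2$, with the following properties.

1. On every network, zero is a semisimple eigenvalue of $\Omega$.
2. If the instance is positive, then on every network all nonzero eigenvalues of $\Omega$ satisfy $|\arg\lambda|<\vartheta$.
3. If the instance is negative, then on some bipartite network with unit weights, $\Omega$ has a nonzero eigenvalue with $|\arg\lambda|>\vartheta$.

Consequently, no algorithm distinguishes the conclusions of 2 and 3.

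*Proof.* Choose $\beta$ so that $\alpha<\vartheta$. If $\vartheta<\pi/2$, require also $\vartheta+\alpha<\pi/2$. Take $\eta=\eta_0$ and put

$$Y_\ast=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad Y_\tau=I_2\ \ (\tau\ne\ast),\qquad \zeta=\cot\vartheta-\imath,\qquad \tilde S_\tau=\zeta\,(Y_\tau\otimes C_\tau)^{-1}.$$

Note that $\arg\zeta=-\vartheta$. Let

$$S_\tau=\begin{bmatrix}\operatorname{Re}\tilde S_\tau&-\operatorname{Im}\tilde S_\tau\\ \operatorname{Im}\tilde S_\tau&\operatorname{Re}\tilde S_\tau\end{bmatrix},$$

with real and imaginary parts taken entrywise. These are rational matrices of size $8(2m+1)=3944$. A common positive factor makes them integer and affects none of the claims. By (6), the nonzero vectors $\xi$ satisfy

$$\arg(\xi^*\tilde S_\tau\xi)\in[-\vartheta-\alpha,\,-\vartheta+\alpha]. \tag{11}$$

Thus $S_\tau$ is positive definite when $\vartheta<\pi/2$.

The eigenvalues $\rho=(3\pm\sqrt5)/2$ of $Y_\ast$ are positive and irrational. Diagonalize $Y_\ast$ by the same change of basis at every vertex. We find that $\Omega$ is similar over $\mathbb C$ to the direct sum of two matrices $\zeta\mathbf C^{-1}\mathcal L$ and their complex conjugates. There is one such matrix for each $\rho$, with mass $1$ at odd vertices and mass $\rho$ at even vertices. This proves claim 1.

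For a positive instance, Lemma III.4 and (10) place the arguments of the nonzero eigenvalues of $\zeta\mathbf C^{-1}\mathcal L$ in $(-\vartheta,-\vartheta+\alpha]$. This proves claim 2.

For a negative instance, fix a path from Lemma III.5 and one of the two values of $\rho$. Replace each odd vertex by $q$ copies and each even vertex by $q'$ copies. Join all copies of adjacent vertices by unit edges. The new graph is connected and bipartite.

Vectors that are constant on each set of copies form an invariant subspace. On it, $\mathcal L$ acts as $q'$ times the Laplacian of the original path, with mass $1$ at odd vertices and mass $\rho q'/q$ at even vertices. Choose $q/q'$ sufficiently close to $\rho$. By continuity, $\mathbf C^{-1}\mathcal L$ still has an eigenvalue with negative imaginary part. After multiplication by $\zeta$, its argument lies in $[-\vartheta-\alpha,-\vartheta)$. This proves claim 3, and Lemma II.1 gives the last statement. ∎

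**Remark III.1.** The libraries in claim 2 have no uniform margin. Two vertices of types $0$ and $\ast$, with unit masses and edge weight $2$, have the eigenvalue $1$ with $u=\mathbf 1$ and $v=p=0$. The copying argument therefore produces eigenvalues of $\Omega$ whose arguments are arbitrarily close to $\pm\vartheta$. The theorem concerns exact criteria, and makes no claim about tests that allow a fixed tolerance.

## IV. Matrix-Scaled Consensus of Single-Integrator Agents

**Theorem IV.1.** Let $d=3944$ and fix $\varepsilon>0$. No algorithm distinguishes the following two cases for libraries of seven invertible integer $d\times d$ matrices, even if one of them is promised to hold.

1. On every connected undirected weighted graph, with any assignment of types, each solution of (1) converges exponentially to a point of $\mathcal C_S$.
2. Some connected bipartite network with unit weights diverges.

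This remains true for libraries that admit an orthogonal matrix $O$, with $\|O-I\|<\varepsilon$, such that all $OS_\tau$ are positive definite. In particular, universality is undecidable.

*Proof.* Apply Theorem III.1 with $\vartheta=\pi/2$. For a positive instance, zero is semisimple and the other eigenvalues of $\Omega$ have positive real parts. This is case 1.

For a negative instance, some network has an eigenvalue of $\Omega$ with negative real part. The associated real invariant subspace meets $\mathcal C_S=\ker\Omega$ only at zero, and its nonzero solutions grow exponentially. This is case 2.

Finally, choose $\beta$ so small that $2\alpha<\varepsilon$, and let $O$ be the real form of multiplication by $e^{2\imath\alpha}$. Then $\|O-I\|\le2\alpha$. By (11), each $OS_\tau$ is positive definite. ∎

The theorem limits both testing and certification.

**Corollary IV.1.** Consider libraries of seven integer matrices of size $3944$.

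1. No computable function of the library bounds the number of agents in its smallest divergent network, when one exists.
2. Every procedure that accepts only universal libraries fails to accept some universal library. This holds even if the procedure may run forever on other inputs.

*Proof.* For fixed $n$, the existence of a divergent network is a first-order statement about real numbers, hence is decidable [16]. A computable bound on $n$ would thus distinguish the two cases of Theorem IV.1.

A procedure accepting exactly the universal libraries would recognize positive instances. Negative instances can be recognized by enumerating products. Running both procedures in parallel would contradict Lemma II.1. ∎

**Remark IV.1.** The second statement applies to any effectively generated hierarchy of sufficient linear matrix inequalities, and to any other class of finite, mechanically checkable certificates. Each such class misses some library that reaches MSC on all networks.

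## V. Matrix-Scaled Consensus and Stability of Time-Invariant Linear Agents

### A. Homogeneous agents with positive definite scaling matrices

We now keep the definiteness assumption of [4] and consider the model of [4, Sec. V-A]:

$$\dot x_i=Ax_i-c\sum_jw_{ij}(S_ix_i-S_jx_j),\qquad c>0. \tag{12}$$

The question is whether a gain can be chosen without knowledge of the weighted graph. Let

$$A_0=\begin{bmatrix}1&-2\\1&-2\end{bmatrix},\qquad A=A_0\otimes I_{3944}.$$

The eigenvalues of $A_0$ are $0$ and $-1$, so an isolated agent is marginally stable.

**Theorem V.1.** For this fixed $A$, no algorithm distinguishes the following two cases for libraries of seven positive definite integer matrices of size $7888$.

1. For every $c>0$, every network (12) reaches MSC exponentially.
2. For every $c>0$, some network (12) with equal, sufficiently small edge weights diverges.

*Proof.* Let $S'_\tau$ be the library of Theorem III.1 for $\vartheta=\pi/4$, and let $\Omega'$ be its matrix-scaled Laplacian. Put $D=\operatorname{diag}(1,2)$ and $S_\tau=D\otimes S'_\tau$. These matrices are positive definite. After reordering coordinates, the system matrix of (12) is

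$$A_0\otimes I-cD\otimes\Omega' .$$

Since zero is semisimple for $\Omega'$, the state space is the direct sum of the invariant subspaces $\mathbb R^2\otimes\ker\Omega'=\mathcal C_S$ and $\mathbb R^2\otimes\operatorname{im}\Omega'$. On the second subspace the eigenvalues are the roots of

$$\det(sI-A_0+\lambda D)=s^2+(1+3\lambda)s+2\lambda^2, \tag{13}$$

where $\lambda$ ranges over the nonzero eigenvalues of $c\Omega'$.

By the complex Hurwitz criterion (cf. [3, Lem. 1]), the polynomial $s^2+(f_1+\imath f_2)s+(g_1+\imath g_2)$ is Hurwitz if and only if $f_1>0$ and $f_1^2g_1+f_1f_2g_2-g_2^2>0$. For (13) with $\lambda=\sigma+\imath\omega$, we have $f_1=1+3\sigma$, and the second expression equals

$$2(1+3\sigma)^2(\sigma^2-\omega^2)+12\sigma\omega^2+20\sigma^2\omega^2 .$$

For a positive instance $\sigma>|\omega|$, so both conditions hold. This is case 1.

For a negative instance, the network constructed in Theorem III.1 has an eigenvalue with $\pi/4<|\arg\lambda|\le\pi/4+\alpha<\pi/2$. Hence $\operatorname{Re}\lambda^2<0$. Decreasing all weights by a common factor sends $\lambda$ to zero along a ray. The polynomial (13) then has a root $s=-2\lambda^2+O(|\lambda|^3)$, whose real part is positive for small $|\lambda|$. This is case 2. ∎

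### B. Heterogeneous agents without scaling

If the agents' own dynamics may differ, stability is undecidable already when all scaling matrices equal the identity. Consider

$$\dot x_i=A_{\tau(i)}x_i-\sum_jw_{ij}(x_i-x_j). \tag{14}$$

**Theorem V.2.** No algorithm distinguishes the following two cases for lists of six rational $247\times247$ matrices $A_\tau$.

1. On every network, each solution of (14) converges to an equilibrium, not necessarily a consensus.
2. On some path with unit weights, (14) has an exponentially growing solution.

*Proof.* Use unit masses, write $x_i=\operatorname{vec}(u_i,v_i)$, and put

$$A_\tau=\begin{bmatrix}0&-\frac18b_\tau^\top\\a_\tau&-N_\tau\end{bmatrix}.$$

Types $0$ and $\ast$ give the same matrix, so six matrices suffice. For $\operatorname{Re}s\ge0$, the inverse of $sI+L+\mathbf N$ has norm at most $2$. Thus $G(s)=\mathbf b^\top(sI+L+\mathbf N)^{-1}\mathbf a$ satisfies $\|G(s)-G\|\le4|s|$. Eliminating $v$ shows that $s$ is an eigenvalue of (14) exactly when $sI+L+\frac18G(s)$ is singular.

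Let the instance be positive and let $\|u\|=1$. By (2), the number $\chi=\langle u,(L+\frac18G)u\rangle$ satisfies $\operatorname{Re}\chi\ge|\operatorname{Im}\chi|$. For $s\ne0$ with $\operatorname{Re}s\ge0$, it follows that

$$|s+\chi|\ge|s|/\sqrt2>\tfrac18\|G(s)-G\| .$$

So $s$ is not an eigenvalue.

It remains to consider $s=0$. Suppose that both $\mathsf s$ and $\mathsf t$ occur. By (2), a null vector of $L+\frac18G$ is constant, and it vanishes because $\mathbf 1^\top G\mathbf 1>0$. If one of these types is absent, the system is block triangular with diagonal blocks $-L$ and $-(L+\mathbf N)$, so zero is a simple eigenvalue. In both situations case 1 holds.

For a negative instance, take a path from Lemma III.2. All cofactors of its Laplacian equal $1$, so $\det(L+\frac18G)=\gamma/8<0$. For large real $s$, the determinant of $sI+L+\frac18G(s)$ is positive. It therefore vanishes at some $s>0$, which gives case 2. ∎

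## VI. Conclusions

Definite scaling matrices guarantee matrix-scaled consensus of single integrators over all connected undirected networks. We have shown that this sufficient condition cannot be completed to a computable characterization, and that the size of the first failing network admits no computable bound. For identical linear agents, the question is undecidable even within the positive definite class.

Our MSC constructions use seven types and a large dimension, whereas a single type of single integrator is settled by an eigenvalue test. Libraries of two to six matrices, and the dimensions two and three that arise in formation control, are not covered by our results.

## Appendix A: Proof of Lemma III.2

Write $\nu_i=\nu_{\tau(i)}$, which is the degree of vertex $i$ in $\mathcal P_\ell$. Consider walks $(i_0,\dots,i_l)$ in which each step goes to a neighbor or *pauses* at the current vertex. Give such a walk the weight $\prod_{j=0}^l(2+\nu_{i_j})^{-1}$. Its word lists the types of the vertices at which it pauses, in order.

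Expand $X$ in a Neumann series around $\operatorname{diag}(2+\nu_i)$. This shows that $\gamma$ is the sum, over all walks from $1$ to $n$, of the weight times the value of $F$ on the word. The series converges absolutely, because $(1+\nu_i)/(2+\nu_i)\le3/4$ and products of the $\Phi_k$ are bounded.

The same expansion with every $\Phi_\tau$ replaced by $1$ shows that the total weight $g_i$ of the walks from $i$ to $n$ solves $(I+L)g=e_n$. Thus $0<g_i\le1$, $g_2=2g_1$, and $g_{i+1}=3g_i-g_{i-1}$ for $1<i<n$. By induction,

$$g_{i+1}\ge2g_i,\qquad\text{and so}\qquad|\gamma|\le g_1\le2^{1-n}.$$

Divide the weights of the walks from $1$ to $n$ by $g_1$. The resulting random walk is a Markov chain. It steps from $i$ to $j\in\{i-1,i,i+1\}$ with probability $g_j/((2+\nu_i)g_i)$, and it can stop only at $n$. The number $\gamma/g_1$ is the expected value of $F$ on its word. We estimate two exceptional events.

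First, the chain visits every vertex, and on each first visit it pauses with probability at least $1/4$. Hence the probability that some block $k_j^\ell$ contributes no letter is at most $h(3/4)^\ell$.

Second, starting from $i>\ell$, the chain visits $i-\ell$ with probability $f\,g_{i-\ell}/g_i\le2^{-\ell}$. Here $f\le1$ is the corresponding hitting probability for the killed chain whose steps from $j$ each have probability $1/(2+\nu_j)$. Apply this at the first visit to each vertex. The probability of ever falling $\ell$ vertices behind an earlier position is at most $n2^{-\ell}$.

Consecutive letter blocks are more than $\ell$ vertices apart. Outside the two exceptional events, the word is therefore $k_1^{l_1}\cdots k_h^{l_h}$ with all $l_j\ge1$, up to types that $F$ ignores. By idempotence its value is $F(k_1\cdots k_h)$. Since $|F|\le1$ and $n=O(\ell)$,

$$\gamma/g_1\to F(k_1\cdots k_h)<0\qquad(\ell\to\infty).\qquad\blacksquare$$

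## Appendix B: Proof of Lemma III.5

Constants in $O(\cdot)$ may depend on $\beta$, but not on $\ell$. On $\mathcal P_\ell$ we have $\|Z\|,\|\mathbf W\|=O(1)$. By Lemma III.2, $\gamma<0$ for large $\ell$, and $n^3\gamma\to0$.

*Step 1: An approximate left and right null vector.* Let $y^0$ have the parts

$$u^0=\mathbf 1,\qquad v^0=X\mathbf a\mathbf 1,\qquad p^0=X^\top\mathbf b\mathbf 1 .$$

By (3), its residual $r^0$ has the parts $(\gamma e_n,0,0)$. Let $z^0$ be the unique vector with $\Pi z^0=y^0$ and $\mathbf Qz^0=0$. It is real, and $n\le\|z^0\|^2\le n+8$.

The neighbors of an odd vertex $i$ are even, and there are $\nu_{\tau(i)}$ of them. Therefore

$$\big((L-\mathbf T)z^0\big)_i=\operatorname{vec}\Big(0,\ V_{\tau(i)}y_i^0-\sum_{j\sim i}y_j^0\Big)=\operatorname{vec}(0,r_i^0).$$

The same holds at even vertices with the halves interchanged. Thus $(L-\mathbf T)z^0$ has norm $|\gamma|$ and is orthogonal to $z^0$.

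The vector $H^\top y^0$ has the parts $(\mathbf 1,-p^0,0)$. Hence $(L+\mathbf M^\top)H^\top y^0$ has the parts $(G^\top\mathbf 1,0,0)=(\gamma e_1,0,0)$. From (7) and its adjoint we obtain

$$\langle z^0,Zz^0\rangle=\imath\eta\gamma,\qquad \|Zz^0\|\le2|\gamma|,\qquad \|Z^*z^0\|\le2|\gamma|. \tag{15}$$

*Step 2: Invertibility on the orthogonal complement.* Let $z\perp z^0$, and put

$$\Delta^2=\|Zz\|\|z\|+|\gamma|\|z\|^2 .$$

Since $\|G\|=|\gamma|$, inequalities (9) and (8) give

$$\|\mathbf Qz\|+\langle u,Lu\rangle^{1/2}+\|r\|=O(\Delta).$$

On a path with unit weights, $\|u-u_1\mathbf 1\|\le n\langle u,Lu\rangle^{1/2}$. By (3), it follows that $\|y-u_1y^0\|=O(n\Delta)$. A vector is recovered from its images under $\Pi$ and $\mathbf Q$ by a uniformly bounded linear map. Hence

$$\|z\|\le\|z-u_1z^0\|=O(n\Delta).$$

Squaring and using $n^2\gamma\to0$, we get $\|z\|=O(n^2)\|Zz\|$.

Let $P$ be the orthogonal projection onto $(z^0)^\perp$, and let $Z_\perp(\lambda)$ be the restriction of $PZ(\lambda)$ to that subspace. By (15), $\|(I-P)Zz\|\le2|\gamma|\|z\|$. Also $Z(\lambda)=Z-(\lambda-1)\mathbf W$. For large $\ell$, the matrix $Z_\perp(\lambda)$ is therefore invertible, with

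$$\|Z_\perp(\lambda)^{-1}\|=O(n^2)\qquad\text{for }|\lambda-1|\le|\gamma|. \tag{16}$$

*Step 3: Location of the eigenvalue.* In the disc of (16), $Z(\lambda)$ is singular exactly at the zeros of the holomorphic Schur complement

$$\psi(\lambda)=\langle z^0,Z(\lambda)z^0\rangle-\langle z^0,Z(\lambda)Z_\perp(\lambda)^{-1}PZ(\lambda)z^0\rangle .$$

Put $\kappa=\langle z^0,\mathbf Wz^0\rangle$. By (15) and (16),

$$\psi(\lambda)=\imath\eta\gamma-(\lambda-1)\kappa+O(n^3\gamma^2).$$

Since $z^0$ is real and $\mathbf Qz^0=0$, we have $\operatorname{Re}\kappa\ge\frac12\|z^0\|^2$ and $|\operatorname{Im}\kappa|\le4\eta\|z^0\|^2$.

The linear part of $\psi$ vanishes at $\lambda_0=1+\imath\eta\gamma/\kappa$. As $\gamma<0$, the argument of $\lambda_0-1$ is within $8\eta$ of $-\pi/2$. The closed disc with center $\lambda_0$ and radius $\frac12|\lambda_0-1|$ thus lies in the open lower half-plane and inside the disc of (16).

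On its boundary the linear part has modulus $\frac12\eta|\gamma|$, which exceeds the remainder for large $\ell$. By Rouché's theorem, $\psi$ has a zero in this disc. That zero is an eigenvalue of $\mathbf C^{-1}L$ with negative imaginary part. ∎
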